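# Time Reversibility and the Threshold of Stochastic Periodic Epidemic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field susceptible-infected-susceptible (SIS) model on a discrete-time periodic network is governed by the spectral radius $\rho$ of a product of one-step matrices. We determine when $\rho$ also governs the underlying Markov chain. The period is fixed, recovery probabilities are bounded away from one, and the transmission probabilities into each agent are at most $\eta$ and sum to at most one. For undirected networks, the answer is decided by the order of the snapshots. If the cyclic schedule reads the same in both directions, then $\rho\ge1+\varepsilon$ keeps the epidemic alive, from full infection, for time $e^{\Omega(1/\eta)}$, whatever the number $n$ of agents. For every other schedule, including a cycle of three snapshots, there are connected graphs with homogeneous rates and degrees of order $n/\ln n$ on which $\rho\ge1+\varepsilon$ for a fixed $\varepsilon>0$, yet the epidemic ends in $O(\ln^3n)$ expected steps. No such failure occurs when $\eta=o(\ln n/n)$. The proofs rest on persistence and extinction bounds in terms of a *cutoff spectral radius*, which also hold for directed networks. Finally, we give networks on which a distributed controller eradicates the epidemic by treating $O(\sqrt n\ln n)$ agents, whereas achieving $\rho\le1$ requires treating $\Omega(n)$.

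## I. Introduction

A recurrent epidemic can vanish even though its deterministic model predicts that it persists. The classical example is measles, which fades out between outbreaks in small towns and not in large cities [2]. A deterministic model can carry an infection through a bottleneck on a minute fraction of one individual [3], and a real population cannot. Since control policies are designed on deterministic models, one needs to know when their thresholds can be trusted.

We study this question for SIS epidemics on contact networks that repeat in time. Gracy, Paré, Sandberg and Johansson [1] characterized global stability of the healthy state of the mean-field model by the condition $\rho\le1$. They designed a distributed controller that enforces it, and left the stochastic model as future work. Their motivation includes a daily alternation of two networks, and their simulations use a cycle of three. We will see that, for the stochastic model, these two cases lie on opposite sides of a dichotomy.

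### Related Works

The spectral threshold for periodic networks was derived under mean-field assumptions in [4], [5], and studied further in [6], [7]. Stochastic simulations in [5] agree closely with it. On the other hand, [8] shows that mean-field predictions fail on activity-driven networks when agents have few simultaneous contacts. This suggests that large degrees should make the threshold accurate. We show that they need not. A stochastic periodic model of a single well-mixed population is analyzed in [9].

On static networks, a first-moment bound gives fast extinction below the spectral threshold [10], [11]. Long survival has been proved under isoperimetric conditions [10], for infection rates above the critical rate of the line [12], [13], and on random graphs [14]. The survey [15] asks whether the spectral condition is necessary on general graphs. Our subject is what periodicity does to this question. We know of no earlier result that identifies the schedules for which the spectral threshold is correct, or that provides a replacement for the others.

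Several ideas are borrowed. Imitating a finite population by cutting off small densities is familiar from the work of Brunet and Derrida [16]. Our counterexamples exploit the distinction between convective and absolute instability [17]. Proving survival with test functions is in the spirit of [18], and splitting an eigenvector by the size of its entries is in the spirit of [19].

### Contributions

Under Assumptions 1–3 below, we prove the following.

1. A cutoff spectral radius above one gives long survival, and one below one, at a sufficiently deep cutoff, gives fast extinction; see Theorems 1 and 2. The two cutoffs agree up to a factor $n^{o(1)}$ when $\eta\le n^{-1+o(1)}$.
2. The spectral threshold is valid on all undirected networks following a given schedule if, and only if, the schedule is reversible; see Theorems 3–5. This is the main result.
3. For irreversible schedules, $n/\ln n$ is the exact order of degree up to which the threshold can fail; see Theorems 4 and 6.
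4. Applying the control law of [1] on a belt of logarithmic depth acts as a quarantine; see Theorem 7. This can require polynomially fewer treated agents than any design that achieves $\rho\le1$; see Corollary 2.

### Outline

Section II formulates the problem, and Section III introduces the cutoff spectral radius. Section IV relates it to the extinction time, and Section V compares it with $\rho$. Section VI treats control, Section VII gives an example, and Section VIII concludes. The longer proofs are in the Appendix.

### Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1$ for the all-ones vector. Inequalities, maxima, the positive part $(\cdot)_+$ and the product $\circ$ act entrywise. The support of $x$ is $\operatorname{supp}x$. Subvectors and submatrices are written $x_J$ and $Y_{IJ}$, and $\rho(Y)$ is the spectral radius. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the numbers $p$ and $\kappa$ introduced next, and may change from line to line.

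## II. Problem Formulation

The mean-field model of [1] is
$$x_i(k+1)=a_i(k)x_i(k)+(1-x_i(k))\sum_{j=1}^n b_{ij}(k)x_j(k).\tag{1}$$
Here $a_i(k)=1-h\delta_i(k)$ and $b_{ij}(k)=h\bar\beta_{ij}(k)$, where $h$ is the sampling parameter, $\delta_i$ is a healing rate, and $\bar\beta_{ij}$ is the infection rate from $j$ to $i$.

**Assumption 1.** All $a_i(k)$ and $b_{ij}(k)$ are $p$-periodic in $k$. ■

**Assumption 2.** For some $\kappa>0$, we have $\kappa\le a_i(k)\le1$ for all $i,k$. ■

**Assumption 3.** The $b_{ij}(k)$ are nonnegative and not all zero, and $\sum_jb_{ij}(k)\le1$ for all $i,k$. ■

These are essentially the standing assumptions of [1], with certain recovery in one step excluded. Put $B(k)=[b_{ij}(k)]$ and
$$M(k)=\operatorname{diag}(a(k))+B(k),\qquad \Phi=M(p-1)\cdots M(0),$$
$$\rho=\rho(\Phi),\qquad \eta=\max_{i,j,k}b_{ij}(k),\qquad R=2^p.$$
The number $1/\eta$ plays the role of the degree.

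In the stochastic model the state is $\xi(k)\in\{0,1\}^n$, where $1$ means infected. Given the past and $\xi(k)=\xi$, the coordinates of $\xi(k+1)$ are independent, and agent $i$ is infected with probability $P_i(k,\xi)$. We only require that
$$a_i(k)\xi_i+(1-\xi_i)\big(1-e^{-(B(k)\xi)_i}\big)\le P_i(k,\xi)\le(M(k)\xi)_i.\tag{2}$$
The right-hand side of (1), evaluated at $\xi$, satisfies (2). So do the models with independent transmissions along edges, with or without reinfection in the step of recovery. Every result below holds for every chain satisfying (2).

The healthy state is absorbing, and the *extinction time* is $T=\min\{k:\xi(k)=0\}$. A system is *undirected* if every $B(k)$ is symmetric. We ask three questions.

1. Which deterministic quantity separates short extinction times from long ones?
2. When can that quantity be replaced by $\rho$?
3. Can a controller profit from the difference?

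## III. Preliminaries

We use two classical results.

**Lemma 1** ([20, Ch. 8]). A nonnegative square matrix $Y$ has a nonnegative eigenvector for $\rho(Y)$, which is positive if $Y$ is positive. If $Yx\ge\lambda x$ with $0\ne x\ge0$, then $\rho(Y)\ge\lambda$. If $Yx\le\lambda x$ with $x$ positive, then $\rho(Y)\le\lambda$. The spectral radius is nondecreasing in the entries of $Y$. ■

**Lemma 2** (Kingman [21]). If $Y$ is the entrywise geometric mean of nonnegative square matrices $Y_1,\dots,Y_g$, then $\rho(Y)\le\prod_l\rho(Y_l)^{1/g}$. ■

The matrix $\Phi$ is a diagonal matrix plus small entries.

**Lemma 3.** The row sums of $\Phi$ are at most $R$. Moreover, $\Phi=\operatorname{diag}(\bar a)+\Theta$, where $\kappa^p\le\bar a_i\le1$ and $0\le\Theta_{ij}\le R\eta$. ■

*Proof:* Each $M(k)$ has row sums at most $2$. With $\bar a_i=\prod_{k=0}^{p-1}a_i(k)$, telescoping gives
$$\Theta=\sum_{k=0}^{p-1}M(p-1)\cdots M(k+1)\,B(k)\prod_{l<k}\operatorname{diag}(a(l)).$$
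The entries of the $k$th term are at most $2^{p-1-k}\eta$. □

By Lemma 1, $\rho$ is the largest factor by which some infection profile grows over one period. We now forbid profiles that rely on very small densities.

**Definition 1.** For $K\ge1$, let $\mathcal X_K$ be the set of nonzero vectors with all entries in $\{0\}\cup[1/K,1]$. The *cutoff spectral radius* is
$$\rho_K=\max\{\lambda:\ \Phi x\ge\lambda x\text{ for some }x\in\mathcal X_K\}.\quad■$$

It is nondecreasing in $K$, is at most $\rho$, and equals $\rho$ for all large $K$.

**Lemma 4.** Let $0\ne x\ge0$ and $\lambda,\mu>0$. If $(\Phi x)_i\ge\lambda(x_i+\mu)$ for all $i\in\operatorname{supp}x$, then $\rho_K\ge\lambda$ for every $K\ge\max\{1,\|x\|_\infty/\mu\}$. ■

*Proof:* Replace each positive $x_i$ by $\max\{x_i,\mu\}$. The new vector $x'$ satisfies $\Phi x'\ge\Phi x\ge\lambda x'$, and $x'/\|x'\|_\infty\in\mathcal X_K$. □

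**Remark 1.** The number $\rho_K$ is easy to approximate. Fix $\lambda>0$ and $\gamma\in(0,1)$. Starting from $\mathbf 1$, repeatedly multiply by $\Phi/\lambda$, cap the entries at $1$, and set entries below $1/K$ to zero. The iterates decrease and dominate every $x\in\mathcal X_K$ with $\Phi x\ge\lambda x$. If they reach zero, then $\rho_K<\lambda$. If a step from a nonzero iterate retains at least a fraction $1-\gamma$ of every entry, then $\rho_K\ge(1-\gamma)\lambda$. One of these happens within $1+n(1+\gamma^{-1}\ln K)$ steps. ■

## IV. Persistence and Extinction

This section needs neither symmetry nor connectivity. The first bound does not involve $n$.

**Theorem 1.** Under Assumptions 1–3, let $\varepsilon\in(0,1]$ and $\rho_K\ge1+\varepsilon$. If $\xi(0)=\mathbf 1$, then for all integers $t\ge0$,
$$\mathbb P(T\le t)\le(t+1)\exp\Big(-\frac{c\,\varepsilon^5}{K\eta}\Big).\quad■$$

*Proof:* See Appendix. □

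A bound $\mathbb P(T\le t)\le(t+1)e^{-A}$ implies $\mathbb ET\ge e^A/8$, because $T\ge1$. The converse to Theorem 1 applies even when $\rho>1$.

**Theorem 2.** Under Assumptions 1–3, let $\varepsilon\in(0,1)$, $K\ge2$ and $\rho_K\le1-\varepsilon$. Put $t_*=C\varepsilon^{-3}(1+n\eta)\ln^2K$. For every initial state,
$$\mathbb P(T>t_*)\le\frac{C\,n\,t_*}{\varepsilon^2K}.$$
If the right-hand side is at most $1/2$, then $\mathbb ET\le2t_*$. ■

*Proof:* See Appendix. □

Theorem 1 is effective for $K$ up to about $1/\eta$, and Theorem 2 from about $n(1+n\eta)$. In the following regime these scales meet.

**Corollary 1.** Fix $p,\kappa$ and $\varepsilon,\nu\in(0,1)$. Consider systems satisfying Assumptions 1–3 with $n\to\infty$, $\eta\le n^{-1+o(1)}$ and $\xi(0)=\mathbf 1$.

1. If $\rho_{n^{1-\nu}}\ge1+\varepsilon$, then $T\ge\exp(n^{\nu-o(1)})$ with probability tending to one.
2. If $\rho_{n^{1+\nu}}\le1-\varepsilon$, then $\mathbb ET\le n^{o(1)}$. ■

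**Remark 2.** Corollary 1 covers a network of $N^{o(1)}$ well-mixed cities with $N$ inhabitants each. There, the value of $K$ at which $\rho_K$ crosses one plays the role of Bartlett's critical community size [2]. ■

## V. Validity of the Spectral Threshold

We now ask when a cutoff that is independent of the network already recovers $\rho$.

**Definition 2.** A *schedule* is a $p$-periodic sequence of labels $w=(w_k)_{k\in\mathbb Z}$. A system *follows* $w$ if $(a(k),B(k))$ depends only on $w_k$. The schedule is *reversible* if, for some $k_0$, we have $w_{k_0-k}=w_k$ for all $k$. ■

Every schedule with $p\le2$ is reversible. So are the working week AAAAABB and the commute ABCB. The schedules ABC and AABABB are irreversible.

**Theorem 3.** Under Assumptions 1–3, suppose that the system is undirected and follows a reversible schedule. Let $\varepsilon\in(0,1]$.

1. For every $K\ge2$, we have $\rho-\rho_K\le C/\ln K$.
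2. If $\rho\ge1+\varepsilon$ and $\xi(0)=\mathbf 1$, then $\mathbb P(T\le t)\le(t+1)\exp(-e^{-C/\varepsilon}/\eta)$ for all integers $t\ge0$.
3. If $\rho\le1-\varepsilon$, then $\mathbb ET\le C\varepsilon^{-1}\ln(2n)$ from every initial state. ■

*Proof:* See Appendix. □

Reversibility cannot be replaced by any weaker condition on the schedule.

**Theorem 4.** Let $w$ be irreversible. There are constants $a\in(0,2/5]$ and $\varepsilon,c,C>0$, depending only on $w$, with the following property. For infinitely many $n$, some undirected system follows $w$, satisfies Assumptions 1–3 with $\kappa=a$, and is such that:

1. every snapshot is a connected simple graph with all degrees in $[cN,N]$, where $cn/\ln n\le N\le Cn/\ln n$;
2. $b_{ij}(k)=1/N$ on every edge, and $a_i(k)=a$ for all $i,k$;
3. $\rho\ge1+\varepsilon$, but $\mathbb ET\le C\ln^3n$ from every initial state. ■

*Proof:* See Appendix. □

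Say that the spectral threshold is *valid for $w$* if the following holds. For all $\kappa,\varepsilon\in(0,1]$ there is $c=c(w,\kappa,\varepsilon)>0$ such that every undirected system that follows $w$, satisfies Assumptions 1–3 and has $\rho\ge1+\varepsilon$ obeys $\mathbb ET\ge c\,e^{c/\eta}$ from $\xi(0)=\mathbf 1$. Theorems 3 and 4 together give our main result.

**Theorem 5.** The spectral threshold is valid for a schedule if, and only if, the schedule is reversible. In particular, it is valid for all schedules of period $p$ if, and only if, $p\le2$. ■

The degrees in Theorem 4 have the largest possible order.

**Theorem 6.** Under Assumptions 1–3, every system, directed or not, satisfies
$$\rho-\rho_K\le\frac{R\,n\eta}{\ln K}\qquad(K>1).$$
Consequently, if $p,\kappa,\varepsilon$ are fixed, $\rho\ge1+\varepsilon$, $\eta=o(\ln n/n)$ and $\xi(0)=\mathbf 1$, then $T\ge\exp(n^{1-o(1)})$ with probability tending to one. ■

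*Proof:* See Appendix. □

**Remark 3.** An irreversible schedule can push infection in one direction even though every contact is mutual. The infection then grows as it travels, while it decays at each fixed location. On a ring with a weak stretch, (1) passes a tiny density through the stretch and amplifies it again. The Markov chain loses its last infected agent there. Theorem 3 shows that a reversible schedule never depends on such a passage for a fixed amount of growth. ■

## VI. Distributed Control Strategy

The controller in [1] raises every agent's healing rate above its total incoming infection rate. We impose this local rule only on a set $S\subseteq[n]$:
$$h\delta_i(k)\ge\sum_jb_{ij}(k)+\gamma\qquad\text{for all }i\in S\text{ and all }k,\tag{3}$$
where $\gamma\in(0,1)$. Let $S_D$ consist of those $i\in S$ that cannot be reached from outside $S$ by a path of at most $pD$ edges in the union of the snapshots. Let $\Phi^\circ$ be the principal submatrix of $\Phi$ indexed by $[n]\setminus S_D$, with $\rho(\Phi^\circ)=0$ if this set is empty.

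**Theorem 7.** Suppose that Assumptions 1–3 and (3) hold, and let $D=\lfloor6\gamma^{-1}\ln n\rfloor+1$. If $\rho(\Phi^\circ)\le1-\gamma/2$ and $n\ge n_0(p,\kappa,\gamma)$, then from every initial state
$$\mathbb ET\le C\gamma^{-3}(1+n\eta)\ln^2n.\quad■$$

*Proof:* See Appendix. □

The designer may thus delete the interior of the treated belt before checking stability. The saving can be large.

**Corollary 2.** For every irreversible $w$ there are $\kappa,c,C>0$ and, for infinitely many $n$, undirected systems that follow $w$ and satisfy Assumptions 1–3, such that:

1. without intervention, $\mathbb ET\ge c\,e^{c\sqrt n}$ from $\xi(0)=\mathbf 1$;
2. raising the healing rates of at most $C\sqrt n\ln n$ agents, within Assumption 2, gives $\mathbb ET\le C\sqrt n\ln^2n$;
3. every change of healing rates that respects Assumptions 1 and 2, with the same $p$ and $\kappa$, and achieves $\rho\le1$ affects at least $cn$ agents. ■

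*Proof:* See Appendix. □

## VII. An Example

The margin $\varepsilon$ in Theorem 4 need not be small, as a calculation by hand shows. Arrange groups of $N$ agents in a line. At time $k$, join group $j$ completely to group $j+1$ whenever $j\equiv k\pmod 3$. Let each edge have weight $1/N$, and let the recovery probability be $0.6$. For simplicity, the individual snapshots are not connected here.

Over one period, the linearized dynamics maps the 3-periodic profile $(20,4,11)$ to $(25.28,\,5.216,\,14.144)$. This profile grows by a factor of at least $1.264$.

Now take the profile $\varphi$ that equals $(1,1,4)$ on groups $0,1,2$ and satisfies $\varphi(j+3)=4\varphi(j)$. On those groups it is mapped to $(0.734,\,0.864,\,3.056)$. It is therefore multiplied by at most $0.864$, so no finite stretch of the line sustains the infection.

Close the line into a ring of $C_0\ln n$ groups, and halve the number of contacts along an arc of $C_1\ln n$ groups, with $C_1$ and then $C_0$ large. The proof of Theorem 4 gives $\rho\ge1.25$ and $\mathbb ET=O(\ln^3n)$. Thus (1) predicts growth of at least 25% per period for an epidemic that ends in polylogarithmic time.

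## VIII. Conclusion

For a fixed period and under Assumptions 1–3, the spectral threshold is valid on all undirected networks exactly when the schedule is reversible. For other schedules it can fail up to degree $n/\ln n$, and the cutoff spectral radius takes its place when $\eta\le n^{-1+o(1)}$.

Two questions remain open. First, on sparser irreversible networks the cutoffs in Theorems 1 and 2 are far apart, and we have only bracketed the threshold. Second, our constants deteriorate with $p$, so the results do not pass to the continuous-time limit.

## Appendix

### Proof of Theorem 1

We bound $\mathbb Ee^{-y^\top\xi(t)}$ uniformly over a family of test vectors $y$ that is preserved, up to a small error, by one backward step.

Take $x\in\mathcal X_K$ with $\Phi x\ge(1+\varepsilon)x$, and set
$$\gamma=\frac{\varepsilon}{9p},\quad s=1-\gamma,\quad\mu=\frac{\varepsilon}{2RK},\quad m=\frac{\gamma^2\mu}{2\eta},\quad A=\frac{\gamma^2\kappa m}{R}.$$
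Then $A=c\varepsilon^5/(K\eta)$ and $A\le m$.

*Step 1: a lower bound on $P_i$.* We claim that
$$P_i(k,\xi)\ge s\,a_i(k)\xi_i+\min\{\gamma\kappa,\ s(B(k)\xi)_i\}.\tag{4}$$
If $\xi_i=1$, this follows from (2) and $a_i\ge sa_i+\gamma\kappa$. If $\xi_i=0$, use $1-e^{-f}\ge sf$ for $0\le f\le2\gamma$, and $1-e^{-f}\ge2\gamma s\ge\gamma$ for $f\ge2\gamma$.

*Step 2: the test vectors.* Put $x(0)=x$. For $0\le k<p$, define
$$I(k)=\{i:(B(k)x(k))_i\ge\mu\},\qquad x(k+1)=a(k)\circ x(k)+\mathbf 1_{I(k)}\circ B(k)x(k).$$
Then $0\le x(k)\le R\mathbf 1$ and $x(k+1)\ge M(k)x(k)-\mu\mathbf 1$. Hence $x(p)\ge\Phi x-R\mu\mathbf 1$. The positive entries of $x$ are at least $1/K$, so $x(p)\ge(1+\varepsilon/2)x$.

For $0\le k\le p$, let $m_k=ms^{-3k}$ and
$$\mathcal Y_k=\{y\in[0,\gamma]^n:\ y^\top x(k)\ge m_k\}.$$
Since $s^{3p}\ge1-\varepsilon/3\ge(1+\varepsilon/2)^{-1}$, we have $m_p\le2m$ and $\mathcal Y_0\subseteq\mathcal Y_p$.

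Applying Lemma 3 at any $i\in\operatorname{supp}x$ gives $R\eta\|x\|_1\ge\varepsilon x_i\ge\varepsilon/K$. Thus $\|x\|_1\ge2\mu/\eta$, and $\gamma\mathbf 1\in\mathcal Y_0$.

For $t\equiv k\pmod p$ with $0\le k<p$, put
$$H(t)=\sup_{y\in\mathcal Y_k}\mathbb E\,e^{-y^\top\xi(t)}.$$
Since $\xi(0)=\mathbf 1\ge x$, we have $H(0)\le e^{-m}\le e^{-A}$.

*Step 3: one backward step.* Fix such $t$ and $k$, and abbreviate $a=a(k)$, $B=B(k)$ and $\xi=\xi(t)$. Let $y\in\mathcal Y_{k+1}$. Scaling $y$ down only increases the expectation, so we may assume $y^\top x(k+1)=m_{k+1}$.

By conditional independence, the inequality $1-e^{-y_i}\ge sy_i$, and (4),
$$\mathbb E\big[e^{-y^\top\xi(t+1)}\mid\xi\big]\le e^{-s^2(a\circ y)^\top\xi}\exp\Big(-s\sum_iy_i\min\{\gamma\kappa,s(B\xi)_i\}\Big).\tag{5}$$
For $i\in I(k)$ write $f_i=(Bx(k))_i\in[\mu,R]$, and let $W=\sum_{i\in I(k)}y_if_i$. Then
$$(a\circ y)^\top x(k)+W=m_{k+1}.$$

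If $W<\gamma m_{k+1}$, the vector $y'=s^2a\circ y$ satisfies $y'^\top x(k)\ge s^3m_{k+1}=m_k$. So $y'\in\mathcal Y_k$, and (5) is at most $e^{-y'^\top\xi}$.

If $W\ge\gamma m_{k+1}$, let $b_i^\top$ be the $i$th row of $B$. For $i\in I(k)$, define
$$\pi_i=\frac{y_if_i}{W},\qquad y^{(i)}=s^2\Big(a\circ y+\frac W{f_i}b_i\Big).$$
We have $y^{(i)\top}x(k)=s^2m_{k+1}\ge m_k$. The entries of $y^{(i)}$ are at most $s\gamma+2m\eta/\mu=\gamma$. Hence $y^{(i)}\in\mathcal Y_k$.

The $\pi_i$ sum to one. By Jensen's inequality, the last factor in (5) is at most
$$\sum_{i\in I(k)}\pi_i\exp\Big(-\frac{sW}{f_i}\min\{\gamma\kappa,s\,b_i^\top\xi\}\Big).$$
Now use $e^{-\min\{u,v\}}\le e^{-u}+e^{-v}$ and $s\gamma\kappa W/f_i\ge A$. It follows that (5) is at most
$$e^{-A}+\sum_{i\in I(k)}\pi_i\,e^{-y^{(i)\top}\xi}.$$

*Step 4: conclusion.* Taking expectations in both cases, and using $\mathcal Y_0\subseteq\mathcal Y_p$ when $k=p-1$, we get $H(t+1)\le H(t)+e^{-A}$. Step 3 also produces an element of $\mathcal Y_k$ from one of $\mathcal Y_{k+1}$, so all these sets are nonempty. Therefore
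$$\mathbb P(T\le t)=\mathbb P(\xi(t)=0)\le H(t)\le(t+1)e^{-A}.\quad□$$

### Proof of Theorem 2

Let $\gamma=\varepsilon/4$ and $\mu=R/(\gamma^2K)$. If $\mu\ge1$, the asserted probability bound exceeds one for large $C$. So assume $\mu<1$, and note that $\mu\ge2/K$.

Define $y(0)=\mathbf 1$ and
$$y_i(l+1)=\begin{cases}\min\{1,(\Phi y(l))_i\}&\text{if }(\Phi y(l))_i\ge\mu,\\0&\text{otherwise.}\end{cases}$$
The map is monotone, so $y(l)$ is nonincreasing. Its entries lie in $\{0\}\cup[\mu,1]$.

*Step 1: comparison with the chain.* Let $E_l$ be the event that $\xi_i(pl')=0$ whenever $l'\le l$ and $y_i(l')=0$. We show by induction that
$$\mathbb E[\xi(pl)1_{E_l}]\le y(l),\qquad\mathbb P(E_l^c)\le l\,n\mu.$$
Both hold for $l=0$. By (2) and the induction hypothesis, $\mathbb E[\xi(pl+p)1_{E_l}]\le\min\{\mathbf 1,\Phi y(l)\}$. For each $i$ with $y_i(l+1)=0$, the event $E_l\cap\{\xi_i(pl+p)=1\}$ thus has probability less than $\mu$. Removing these events gives both claims for $l+1$. In particular,
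$$y(l)=0\quad\Longrightarrow\quad\mathbb P(T>pl)\le l\,n\mu.\tag{6}$$

*Step 2: a window in which few entries change.* Put
$$m=1+\lceil\gamma^{-1}\ln K\rceil,\qquad W=\lceil Rn\eta m/\gamma\rceil,\qquad l_*=Wm.$$
Suppose, for a contradiction, that $y(l_*)\ne0$.

Split $[0,l_*]$ into $W$ windows of length $m$. Say that $i$ *drops* in a window if $y_i$ at its end is less than $1-\gamma$ times $y_i$ at its start. Each agent drops in at most $1+\gamma^{-1}\ln(1/\mu)\le m$ windows. So in some window $[l_0,l_0+m]$, the set $J$ of dropping agents has $|J|\le nm/W$. In particular $R\eta|J|\le\gamma$. Let $I=[n]\setminus J$.

Testing Definition 1 on coordinate vectors gives $\bar a_i\le\rho_K\le1-4\gamma$. By Lemma 3, the row sums of $\Phi_{JJ}$ are at most $1-3\gamma$, and those of $\Phi_{IJ}$ are at most $\gamma$.

*Step 3: a profile that decays too slowly.* Let $u\ge0$ be the solution of $u=\Phi_{JJ}u+\Phi_{JI}y_I(l_0)$. Then $\|u\|_\infty\le R/\gamma$. By induction, $y_J(l_0+j)\le u+(1-3\gamma)^j\mathbf 1$, and hence
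$$y_J(l_0+m-1)\le u+\tfrac\mu2\mathbf 1.\tag{7}$$
Define $x$ by $x_I=y_I(l_0)$ and $x_J=(u-\frac\mu2\mathbf 1)_+$. If $x_I=0$, then $u=0$, and (7) forces $y(l_0+m-1)=0$. This is excluded, so $x\ne0$.

For $i\in J\cap\operatorname{supp}x$,
$$(\Phi x)_i\ge u_i-(1-3\gamma)\tfrac\mu2\ge x_i+\gamma\mu.$$
For $i\in I\cap\operatorname{supp}x$, we have $x_i\ge\mu$, and $i$ does not drop. Also $x_I\ge y_I(l_0+m-1)$, and (7) gives $x_J\ge y_J(l_0+m-1)-\mu\mathbf 1$. Therefore
$$(\Phi x)_i\ge y_i(l_0+m)-\gamma\mu\ge(1-\gamma)x_i-\gamma\mu\ge(1-3\gamma)x_i+\gamma\mu.$$
Thus $(\Phi x)_i\ge(1-3\gamma)(x_i+\gamma\mu)$ on $\operatorname{supp}x$. Since $\|x\|_\infty/(\gamma\mu)\le K$, Lemma 4 yields $\rho_K\ge1-3\gamma>1-\varepsilon$, a contradiction.

Hence $y(l_*)=0$. As $pl_*\le t_*$, (6) gives the probability bound. That bound holds at time $pl_*$ for every initial state, so restarting at multiples of $pl_*$ gives the bound on $\mathbb ET$. □

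### Proof of Theorem 3

We begin with symmetric matrices.

**Lemma 5.** Let $\Psi$ be symmetric and nonnegative, with spectral radius $\Lambda>0$ and row sums at most $V$. Then $\Psi x\ge(\Lambda/4)x$ for some $x\in\mathcal X_{(8V/\Lambda)^4}$. ■

*Proof:* Let $v\ge0$ be a Euclidean unit eigenvector for $\Lambda$, and put $\theta=\Lambda/(8V)$. In the sum $\Lambda=\sum_{i,j}\Psi_{ij}v_iv_j$, the pairs with $v_j\le\theta v_i$ or $v_i\le\theta v_j$ contribute at most $2\theta V=\Lambda/4$.

Cut the real line into intervals of length $4\ln(1/\theta)$ with a uniformly random offset. Group the indices in $\operatorname{supp}v$ by the interval that contains $\ln v_i$. Each remaining pair is separated with probability at most $1/4$. So, for some offset, the pairs within groups contribute at least $9\Lambda/16$. Some group $U$ therefore satisfies
$$\sum_{i,j\in U}\Psi_{ij}v_iv_j>\frac\Lambda2\sum_{i\in U}v_i^2.$$
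Replace $U$ by a minimal subset with this property, which is nonempty. Comparing $U$ with $U\setminus\{i\}$ gives
$$2v_i\sum_{j\in U}\Psi_{ij}v_j>\frac\Lambda2v_i^2\qquad(i\in U).$$
Take $x=v\circ\mathbf 1_U$, scaled so that its largest entry is one. □

*Part 1.* Choose $k_0\in\{0,\dots,p-1\}$ as in Definition 2. Put
$$F_0=M(k_0)\cdots M(0),\qquad F_1=M(p-1)\cdots M(k_0+1),$$
where an empty product is the identity. Both are palindromic products of symmetric matrices, so both are symmetric. Their diagonal entries are at least $\kappa^p$, and $\Phi=F_1F_0$. Hence, for $m\ge1$, the matrix $\Psi_m=F_0\Phi^{m-1}$ is symmetric and
$$\kappa^p\Phi^{m-1}\le\Psi_m\le\kappa^{-p}\Phi^m.\tag{8}$$

Let $G=R/\kappa^p$. The row sums of $\Psi_m$ are at most $R^m$. Since $\kappa^p\le\rho\le R$, (8) gives $\rho(\Psi_m)\ge\kappa^{pm}$ and $\rho(\Psi_m)\ge\rho^m/G$. By Lemma 5 and (8), there is $x^0\in\mathcal X_{K_0}$, with $K_0=(8G^m)^4$, such that
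$$\Phi^mx^0\ge\frac{\rho^m}{4G^2}x^0=2\lambda^mx^0,\qquad\text{where }\lambda=\rho\,(8G^2)^{-1/m}.$$

It remains to pass from $m$ periods to one. Put $E=8G^{m+2}$, so that $1\le(R/\lambda)^m\le E$. Let $\mu=1/(mEK_0)$, and define
$$x^{l+1}=(\Phi x^l/\lambda-\mu\mathbf 1)_+.$$
Then $\|x^l\|_\infty\le E$ for $l\le m$, and $x^m\ge2x^0-mE\mu\mathbf 1$. Since $x^m\ge0$ and $x^0\in\mathcal X_{K_0}$, it follows that $x^m\ge x^0$.

The vector $x=\max_{1\le l\le m}x^l$ therefore dominates all of $x^0,\dots,x^m$. If $x_i>0$, then for some $l\ge1$,
$$x_i=(\Phi x^{l-1})_i/\lambda-\mu\le(\Phi x)_i/\lambda-\mu.$$
By Lemma 4, $\rho_K\ge\lambda$ whenever $K\ge mE^2K_0$. The last quantity is at most $e^{C_1m}$ for some $C_1=C_1(p,\kappa)$.

For $K\ge e^{C_1}$, take $m=\lfloor\ln K/C_1\rfloor$. Then
$$\rho-\rho_K\le\frac{R\ln(8G^2)}m\le\frac C{\ln K}.$$
For smaller $K$, the bound follows from $\rho\le R$.

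*Part 2.* By Part 1, $\rho_K\ge1+\varepsilon/2$ for $K=e^{C/\varepsilon}$. Apply Theorem 1.

*Part 3.* By (2), (8) and the symmetry of $\Psi_{m+1}$,
$$\mathbb P(T>pm)\le\mathbf 1^\top\Phi^m\mathbf 1\le\kappa^{-p}n\,\rho(\Psi_{m+1})\le\kappa^{-2p}n\,\rho^{m+1}.$$
Sum the minimum of this bound and one over $m\ge0$. □

### Proof of Theorem 6

Let $v\ge0$ satisfy $\Phi v=\rho v$ and $\|v\|_\infty=1$. Put
$$g(\theta)=\frac{R\eta}{\theta}\sum_{j:\,v_j<\theta}v_j.$$
For $v_j>0$ we have $v_j\int_{v_j}^\infty\theta^{-2}d\theta=1$, so $\int_{1/K}^1g(\theta)\,d\theta/\theta\le Rn\eta$. Hence $g(\theta)\le Rn\eta/\ln K$ for some $\theta\in[1/K,1]$.

Let $x\in\mathcal X_K$ be $v$ with its entries below $\theta$ set to zero. For $i\in\operatorname{supp}x$, Lemma 3 gives
$$(\Phi x)_i\ge\rho v_i-\theta g(\theta)\ge(\rho-g(\theta))x_i.$$
This proves the first claim. For the second, we may assume $\varepsilon\le1$. Take $K=\exp(2Rn\eta/\varepsilon)=n^{o(1)}$, so that $\rho_K\ge1+\varepsilon/2$, and apply Theorem 1. □

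### Proof of Theorem 7

Suppose that $\Phi x\ge\lambda x$ with $x\in\mathcal X_{n^3}$ and $\lambda>1-\gamma/2$. By (3), the rows of $M(k)$ indexed by $S$ sum to at most $1-\gamma$. For $i\in S_D$, only such rows enter $(\Phi^D\mathbf 1)_i$. Hence
$$x_i\le\lambda^{-D}(1-\gamma)^{pD}\le(1-\gamma/2)^D<n^{-3}.$$
So $x$ vanishes on $S_D$, and Lemma 1 gives $\rho(\Phi^\circ)\ge\lambda$, a contradiction.

Thus $\rho_{n^3}\le1-\gamma/2$. Apply Theorem 2 with $K=n^3$. Since $\eta\le1$, its probability bound is at most $1/2$ for large $n$. □

### Proofs of Theorem 4 and Corollary 2

A *conveyor* for $w$ consists of a number $a\in(0,2/5]$ and nonnegative symmetric tridiagonal matrices $Q(k)$, indexed by $\mathbb Z$, with the following properties.

- $Q(k)$ depends only on $w_k$, and is invariant under shifting both indices by $p$.
- Its entries are rational, its diagonal entries are less than one, and its row sums are at most one.
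- The product $Z=(aI+Q(p-1))\cdots(aI+Q(0))$ satisfies $Z\psi\ge\lambda_+\psi$ and $Z\varphi\le\lambda_-\varphi$, where $\lambda_-<1<\lambda_+$, the sequences $\psi$ and $\varphi$ are positive, and $\psi$ is $p$-periodic.

Section VII exhibits a conveyor for ABC.

**Lemma 6.** Every irreversible schedule has a conveyor in which all $Q_{j,j+1}(k)$ are positive and all row sums are less than one. ■

*Proof:* Irreversibility forces $p\ge3$. Call the multiples of $p$ *hubs*. For a small rational $\tau\in(0,1/5]$, define symmetric tridiagonal matrices $Y(k)$ by
$$Y_{jj}(k)=\begin{cases}1&\text{if }j\text{ is a hub},\\2\tau&\text{otherwise},\end{cases}\qquad Y_{j,j+1}(k)=\begin{cases}\tau&\text{if }w_j=w_k,\\\tau^2&\text{otherwise.}\end{cases}$$
Let $Y=Y(p-1)\cdots Y(0)$. For real $\sigma$, let $f(\sigma)$ be the spectral radius of the positive $p\times p$ matrix
$$Y^\sigma_{ij}=\sum_{i'\equiv i\ (\mathrm{mod}\ p)}Y_{i'j}\,e^{\sigma(i'-j)}.$$
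Extend its Perron vector $\psi^\sigma$ periodically. By shift invariance, $j\mapsto e^{-\sigma j}\psi^\sigma_j$ is a positive eigenvector of $Y$ with eigenvalue $f(\sigma)$. Waiting at a hub shows that $f(\sigma)\ge1$, and the row sums give $f(0)\le2^p$.

We show that $f(\sigma)<f(0)$ for some $\sigma$. Consider walks on $\mathbb Z$ that start at $0$ at time $0$. A step from $j$ to $i$ at time $k$ has weight $Y_{ij}(k)$, and the weight $\omega$ of a walk is the product over its steps. An *excursion of length $m$* is a walk of $mp$ steps that is at a hub at time $mp$, but not at times $p,\dots,(m-1)p$. Write $d$ for its endpoint. Then
$$\sum_{\text{excursions}}\omega\,e^{\sigma d}f(\sigma)^{-m}=1.\tag{9}$$
Indeed, conjugating $Y^\sigma/f(\sigma)$ by its Perron vector gives an irreducible finite Markov chain, and (9) says that it returns to $0$ with probability one.

Put $F(\sigma)=\sum\omega\,e^{\sigma d}f(0)^{-m}$, so that $F(0)=1$. Every step other than a wait at a hub has weight at most $2\tau$. An excursion of length $m$ therefore has $\omega\le(2\tau)^{m-1}$. There are at most $3^{mp}$ of them, and $|d|\le mp$. So, for small $\tau$, the series $F$ may be differentiated termwise near $\sigma=0$.

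The straight walk $0,1,\dots,p$ contributes at least $p\tau^p2^{-p}$ to $F'(0)$. All other excursions with $d\ge0$ contribute nonnegatively.

An excursion with $d<0$ contains a passage from $0$ to $-p$ that visits no hub in between. If the passage has more than $p$ steps, its weight is at most $(2\tau)^{p+1}$. Suppose that it has exactly $p$ steps and starts at time $k_1$. If all its steps had weight $\tau$, then $w_{k_1+l}=w_{-l-1}$ for $0\le l<p$. This would make $w$ reversible with $k_0=k_1-1$. So one step has weight $\tau^2$, and the same bound holds. Consequently,
$$F'(0)\ge p\tau^p2^{-p}-\sum_{m\ge1}mp\,3^{mp}(2\tau)^{\max\{p+1,\,m-1\}}=p\tau^p2^{-p}-O(\tau^{p+1}).$$

Fix $\tau$ so small that this is positive. Then $F(\sigma)<1$ for some $\sigma<0$, and (9) forces $f(\sigma)<f(0)$.

Choose a rational $r>0$ with $f(\sigma)<r^p<f(0)$, so that $r>1$. Set $a=2\tau/r$ and $Q(k)=Y(k)/r-aI$. The row sums of $Q(k)$ are at most $1/r$. The eigenvectors for $0$ and $\sigma$ serve as $\psi$ and $\varphi$. □

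The next lemma shows that a change on a small part of a homogeneous network hardly affects $\rho$.

**Lemma 7.** Let a finite group act freely, with $p$ orbits, on an index set of size $n'$, preserving nonnegative matrices $M(0),\dots,M(p-1)$. Let $S$ be a set of indices and $\theta\in(0,1]$. Suppose that $M'(k)\ge\theta M(k)$, and that $M'_{ij}(k)=M_{ij}(k)$ unless $i\in S$ or $j\in S$. Then the spectral radii of the two products satisfy
$$\rho'\ge\theta^{2p^2|S|/n'}\rho.\quad■$$

*Proof:* As in [1], place $M(0),\dots,M(p-1)$ in a block-cyclic matrix $\tilde M$, whose spectral radius is $\rho^{1/p}$. Define $\tilde M'$ in the same way. All translates of $\tilde M'$ by the group have spectral radius $(\rho')^{1/p}$.

The group has $n'/p$ elements, so a given entry is altered in at most a fraction $2p|S|/n'$ of the translates. Their entrywise geometric mean is therefore at least $\theta^{2p|S|/n'}\tilde M$. Apply Lemma 2. □

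*The ring.* Fix a conveyor. Let $N$ be a positive integer such that every $NQ_{jj'}(k)$ is a multiple of $4$. The agents are the pairs $(j,u)$ with $j\in\mathbb Z/pL\mathbb Z$ and $u\in\mathbb Z/N\mathbb Z$, so $n=pLN$. We call $j$ the *cell* of the agent. At time $k$, join $(j,u)$ to

- $(j+1,u+v)$ for $1\le v\le NQ_{j,j+1}(k)$, and
- $(j,u\pm v)$ for $1\le v\le NQ_{jj}(k)/2$.

Give every edge the weight $1/N$, and put $a_i(k)=a$. This system is undirected, follows $w$, and satisfies Assumptions 1–3 with $\eta=1/N$. On vectors that are constant on cells, $M(k)$ acts as $aI+Q(k)$ wrapped around the ring. Hence $\rho\ge\rho_K\ge\lambda_+$ for $K=\max\psi/\min\psi$.

Let $L\ge2D+2$, and let $S$ consist of $(2D+1)p$ consecutive cells. We claim that every system obtained by decreasing entries of the $M(k)$ satisfies
$$\rho(\Phi^\circ)\le\lambda_-.\tag{10}$$
Indeed, $S_D$ contains the $p$ middle cells of $S$, and a walk of $p$ steps cannot cross them. Number the other cells by an interval of $\mathbb Z$, respecting residues modulo $p$, and give each agent of cell $j$ the value $\varphi(j)$. Then $\Phi^\circ\varphi\le\lambda_-\varphi$ outside $S_D$, and Lemma 1 gives (10).

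*Proof of Theorem 4.* Use the conveyor of Lemma 6. Let $\gamma=\min\{1/10,1-\lambda_-\}$ and $L=\lceil C_0\ln N\rceil$, and take $D$ as in Theorem 7. For large $N$ we have $\ln n\le2\ln N$, and so
$$\frac{2D+1}L\le\frac{25}{\gamma C_0}.$$

In the construction of the ring, halve $Q_{jj'}(k)$ whenever cell $j$ or cell $j'$ lies in $S$. This only deletes edges. The shifts $v=1,2$ remain between any two adjacent cells, so every snapshot is connected. All degrees lie in $[cN,N]$, and $N$ has order $n/\ln n$.

Apply Lemma 7, with $\theta=1/2$, to the matrices acting on cells and the rotations by multiples of $p$. An eigenvector on cells lifts to one on agents, so
$$\rho\ge\lambda_+\,2^{-50p^2/(\gamma C_0)}.$$
For large $C_0$, this is as close to $\lambda_+>1$ as desired.

Every agent in $S$ satisfies $a+\sum_jb_{ij}(k)\le2/5+1/2\le1-\gamma$, which is (3). By (10) and Theorem 7,
$$\mathbb ET\le C(1+pL)\ln^2n=O(\ln^3n).\quad□$$

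*Proof of Corollary 2.* Use the conveyor of Lemma 6 and the unmodified ring with $L=N$, so that $n=pN^2$. Part 1 follows from Theorem 1, because $\rho_K\ge\lambda_+$ for a fixed $K$.

Let $q<1$ be the largest row sum of the $Q(k)$. Put
$$\kappa=\min\{a,(1-q)/2\},\qquad\gamma=\min\{(1-q)/2,\,1-\lambda_-\}.$$
Take $D$ as in Theorem 7, and set $a_i(k)=\kappa$ on $S$. Then (3) holds and $|S|=O(\sqrt n\ln n)$. Part 2 follows from (10) and Theorem 7, since $n\eta=pN$.

Finally, the maps $(j,u)\mapsto(j+pl,u+v)$ form a group that acts freely on the agents, has $p$ orbits, and preserves the untreated system. Suppose that healing rates are changed on a set $S'$, within Assumptions 1 and 2. Lemma 7 with $\theta=\kappa$ shows that the new spectral radius is at least $\kappa^{2p^2|S'|/n}\lambda_+$. It can be at most one only if
$$|S'|\ge\frac{n\ln\lambda_+}{2p^2\ln(1/\kappa)}.$$
This proves Part 3. □
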